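# On the Sample Complexity of Unpaired Learning for Blind Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Linear Minimum Mean Square Estimator (LMMSE) of a blind inverse problem with a random forward operator can be learned from $N$ signal–measurement pairs at rate $1/N$. An uncalibrated device, however, does not supply pairs. We ask how fast the same estimator can be learned from separate collections of signals and measurements, when the operators share their singular vectors and the signal satisfies a Hölder source condition. For ill-posed problems we prove that the dimension-free minimax excess risk is $\exp(-(C+o(1))\sqrt{\log N})$, and we compute $C$. No polynomial rate is possible, however smooth the signal and however small the relative fluctuations of the singular values. The constant is the same for every sign-symmetric signal law with polynomially growing $L^p$ norms, and nonlinear reconstructions do not improve the minimax rate. The loss requires noise, operator randomness and missing pairs together: removing any one of them restores the rate $1/N$. We also determine the rates in fixed dimension. For Gaussian signals the risk is of exact order $N^{-\kappa}(\log N)^{\kappa/2-3}$, with an explicit $\kappa<1$.

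## 1 Introduction

In a blind inverse problem, the device that produced a measurement is itself uncertain. Turbulence, motion or a drifting focus change the blur from one acquisition to the next. A natural model is

$$y=Ax+\varepsilon,\tag{1}$$

where the signal $x\sim\pi_x$, the operator $A\sim\pi_A$ and the noise $\varepsilon$ are independent and are drawn afresh for each measurement.

Buskulic, Calatroni, Rosasco and Villa [1] computed the LMMSE of this model and studied its empirical version. For operators with common singular vectors, and under the source condition $C_{xx}=(\mathbb E A^\top A)^\alpha$, they bound the error by two terms. The approximation term involves the coefficients of variation of the singular values. The sampling term is of order $1/N$, as in the non-blind case.

These guarantees require paired data. When $A$ is known this is no restriction, since pairs can be simulated, and the optimal Tikhonov regularizer can be learned from clean signals alone [2]. With an uncalibrated device one typically has measurements from that device and clean signals from elsewhere. Several methods use such unpaired data to learn a single operator [3, 4, 5] or a distribution of operators [6].

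The theory we know of concerns a single deterministic operator. Meanti et al. [4] prove identifiability up to an orthogonal ambiguity. The closest result to ours is due to Ryckeboer, Meanti and Mairal [5]. They show that a component with small signal-to-noise ratio $\rho$ carries Fisher information of order $\rho^2$ about its relative gain, while an error in that gain affects the reconstruction at order $\rho$. To our knowledge, the sample complexity of learning the LMMSE of the random-operator model (1) without pairs has not been considered.

**Contributions.** We determine this complexity in the spectral setting of [1].

(i) For ill-posed problems, an excess risk $\epsilon$ requires $N=\exp((c+o(1))\log^2(1/\epsilon))$ unpaired samples, whereas $O(1/\epsilon)$ pairs suffice. We give the constant $c$ and an estimator that attains it. The lower bound also holds for nonlinear reconstructions (Theorem 1).

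(ii) In fixed dimension, we find the minimax risk up to constant factors for Gaussian signals, and its logarithmic asymptotics for bounded sign-symmetric signals (Theorem 2).

Several tools are borrowed. Polynomial approximation combined with moment matching goes back to Lepski, Nemirovski and Spokoiny [7] and to Cai and Low [8]. Polyanskiy and Wu [9] developed the general duality between such upper and lower bounds, and polynomial estimators for scale mixtures appear in [10]. Exponents given by harmonic measure are familiar from analytic continuation [11, 12]. The proof of Theorem 2 uses Zolotarev's extremal Blaschke products [13] and the classical rational interpolation of Markov functions; see, e.g., [14].

### 1.1 Notations

We write $C_{xy}$ for a cross-covariance matrix and $\mathrm{CV}^2(\varsigma)=\mathrm{Var}(\varsigma)/(\mathbb E\varsigma)^2$. A bar denotes an average over the $N$ training samples. For a signed measure $\nu$, we set $\nu(F)=\int F\,d\nu$ and write $\|\nu\|$ for its total mass $|\nu|(1)$. The density of $\mathcal N(0,v)$ is $\phi_v$.

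The Hermite polynomials are defined by $e^{uy-u^2/2}=\sum_q \mathrm{He}_q(y)u^q/q!$. They are orthogonal in $L^2(\phi_1)$, with squared norms $q!$. The squared Hellinger distance is $\mathsf H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. It is at most $2$ and at most $\int(p-p')^2/p'$.

Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, may change from line to line. They never depend on $N$ or on the polynomial degree $k$. In Theorem 1 and its proof, they do not depend on the dimension, the mode or the unknown laws either.

## 2 LMMSE with random singular values

### General assumptions

We consider square operators $A=U\,\mathrm{diag}(\varsigma_1,\dots,\varsigma_n)V$ with known orthogonal matrices $U,V$. After a change of basis, $U=V=I$. We fix $0\le a<1<b$, $\alpha>0$ and $K\ge1$.

- **(A-1)** $A$, $x$ and $\varepsilon$ are independent, and $\varepsilon\sim\mathcal N(0,\beta I)$ with $\beta>0$.
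- **(A-2)** $\varsigma_i=s_it_i$, where $s_1\ge s_2\ge\dots>0$ are deterministic and the law of each $t_i$ belongs to
$$\mathcal P=\{\text{probability measures }\pi\text{ on }[a,b]\text{ with }\pi(t^2)=1\}.$$
The joint law of the $t_i$ is otherwise arbitrary.
- **(A-3)** $x$ is centered and $C_{xx}=(\mathbb EA^\top A)^\alpha$. Equivalently, $x_i=s_i^\alpha g_i$, where $g$ is centered with identity covariance. Moreover, $\|g_i\|_{L^p}\le p^K$ for all $p\ge2$.

The learner knows $a,b,\alpha,\beta,K$ and the $s_i$. As Lemma 1 shows, it therefore knows $C_{xx}$ and $C_{yy}$ exactly. Centering is natural in deconvolution, since the non-constant Fourier coefficients of a stationary signal have mean zero. The moment bound covers bounded, sub-Gaussian and sub-exponential laws, for a suitable $K$.

We call $\pi_x$ *sign-symmetric* if it is invariant under changing the sign of any coordinate. The Gaussian law is an example. The relative spread of the singular values is measured by

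$$\delta=\frac{b-a}{b+a}.$$

For the dimension-free result, the $s_i$ are the first $n$ terms of a fixed sequence satisfying one more condition.

- **(A-4)** $s_i\to0$, $\ \log s_{i+1}/\log s_i\to1$, and $\log i/\log(1/s_i)\to d\in[0,2\alpha)$.

This includes mildly ill-posed problems, $s_i\asymp i^{-1/d}$, and severely ill-posed ones such as Gaussian blur, for which $d=0$. The condition $d<2\alpha$ keeps $\operatorname{Tr}C_{xx}$ bounded in $n$.

### 2.1 What the covariances leave undetermined

Let $\mathcal R(f)=\mathbb E\|f(y)-x\|^2$, and set

$$\rho_i=\frac{s_i^{2\alpha+2}}\beta,\qquad w_i=\frac{s_i^{4\alpha+2}}{s_i^{2\alpha+2}+\beta},\qquad \tau_i=\mathbb Et_i=\big(1+\mathrm{CV}^2(\varsigma_i)\big)^{-1/2}.$$

The normalized measurements are

$$Y_i=y_i/\sqrt\beta=\sqrt{\rho_i}\,t_ig_i+e_i,\qquad e_i\sim\mathcal N(0,1).$$

**Lemma 1.** *The LMMSE is $L=\mathrm{diag}\big(\tau_i s_i^{2\alpha+1}/(s_i^{2\alpha+2}+\beta)\big)$. If a matrix $\widehat L$ has diagonal entries $\hat\tau_i s_i^{2\alpha+1}/(s_i^{2\alpha+2}+\beta)$, then*

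$$\mathcal R(\widehat L)-\mathcal R(L)\ge\sum_i w_i(\hat\tau_i-\tau_i)^2,\tag{2}$$

*with equality when $\widehat L$ is diagonal.*

*Proof.* By independence, $C_{xy}=\mathrm{diag}(\tau_is_i^{2\alpha+1})$ and $C_{yy}=\mathrm{diag}(s_i^{2\alpha+2}+\beta)$. The claims follow from $L=C_{xy}C_{yy}^{-1}$ and $\mathcal R(\widehat L)-\mathcal R(L)=\operatorname{Tr}\big((\widehat L-L)C_{yy}(\widehat L-L)^\top\big)$. ∎

The blind LMMSE is thus the Wiener filter of the deterministic operator $\mathrm{diag}(s_i)$, shrunk by the factors $\tau_i$. The two marginal covariances contain no information about these factors. The same factors determine the operator term $\sum_is_i^{2\alpha}(1-\tau_i^2)$ in the approximation bound of [1].

### 2.2 Remarks on three easier problems

By *unpaired data* we mean $N$ independent copies of $x$ and, independently of them, $N$ independent copies of $y$.

**Proposition 1.** *An expected excess risk of at most $4^{4K+1}\operatorname{Tr}(C_{xx})/N$ is achievable in each of the following cases:*

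*(i) the data are paired;*

*(ii) the data are unpaired and $\beta=0$;*

*(iii) the data are unpaired and $A$ is known to be deterministic.*

*Proof.* See Section 5.1.

## 3 Unpaired reconstruction of $x$

We now keep all three difficulties. The minimax excess risk is

$$\mathcal E_N=\inf_{\widehat L}\ \sup_{\pi_A,\pi_x}\ \mathbb E\big[\mathcal R(\widehat L)-\mathcal R(L)\big].$$

Here $\widehat L$ is any matrix computed from the unpaired data, and the laws satisfy (A-1)–(A-3). We also use two variants, both at most $\mathcal E_N$:

- In $\mathcal E_N(\pi_x)$, the signal law is fixed and known to the learner.
- In $\mathcal E_N^{\rm nl}$, the learner may return any measurable map $\mathbb R^n\to\mathbb R^n$. It is still compared with $\mathcal R(L)$.

**Theorem 1 (Dimension-free rate).** *Assume (A-1)–(A-4) with $a>0$, and let*

$$\gamma=\frac{4\alpha+2-d}{2\alpha+2}\in(1,2).$$

*There are integers $n_N=\exp(O(\sqrt{\log N}))$ such that, uniformly over $n\ge n_N$ and over sign-symmetric laws $\pi_x$ satisfying (A-3), each of $\mathcal E_N$, $\mathcal E_N(\pi_x)$ and $\mathcal E_N^{\rm nl}$ equals*

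$$\exp\Big(-(2+o(1))\sqrt{\gamma\,\log(1/\delta)\,\log N}\Big)\qquad\text{as }N\to\infty.\tag{3}$$

*The upper bound holds for every $n$ and is attained by the estimator of Section 3.1.*

*Proof.* See Section 5.2.

Inverting (3), the number of unpaired samples needed to reach excess risk $\epsilon$ in every dimension is

$$N(\epsilon)=\exp\left((1+o(1))\frac{\log^2(1/\epsilon)}{4\gamma\log(1/\delta)}\right).$$

Regularity has little effect, since $\gamma<2$ for every $\alpha$. A more stable device improves the constant through $\log(1/\delta)$, but the growth is superpolynomial for every $\delta>0$. The Bayes risk is at most $\mathcal R(L)$, so the lower bound also applies to learning the posterior mean.

The mechanism is as follows. For a symmetric signal, the moments of $y_i$ reveal only the even moments of $t_i$, while the LMMSE needs the first moment. Estimating $\mathbb Et_i^{2k}$ takes roughly $\rho_i^{-2k}$ samples. The first $k$ even moments determine $\tau_i$ only up to roughly $\delta^k$. The worst modes are those with $\log(1/\rho_i)$ of order $\sqrt{\log N}$.

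### 3.1 An optimal estimator

Let

$$\Delta_k=\min_{\deg p\le k}\ \max_{t\in[a,b]}|t-p(t^2)|,$$

and let $p_k(u)=\sum_{j\le k}p_{k,j}u^j$ attain the minimum. Define

$$\hat\tau_i^{(k)}=p_{k,0}+\sum_{j=1}^kp_{k,j}\,\frac{\rho_i^{-j}\ \overline{\mathrm{He}_{2j}(Y_i)}}{\max\big(1,\overline{g_i^{2j}}\big)}.\tag{4}$$

The numerators use only the measurements, and the denominators use only the clean signals. With $\Lambda=\log N$ and $\lambda_i=\log(1+1/\rho_i)$, we take the diagonal matrix of Lemma 1 with $\hat\tau_i=\hat\tau_i^{(k_i)}$, where

$$k_i=\Big\lfloor\min\Big(\Lambda^{2/3},\ \frac{\Lambda-\Lambda^{3/4}}{2\lambda_i}\Big)\Big\rfloor.\tag{5}$$

Its guarantee requires neither symmetry nor independence between the modes.

### 3.2 Sampling bounds in fixed dimension

When $n$ is fixed, the tails of the signal matter. For $a>0$ and $\rho>0$, set

$$u_0=2\,\frac{1+\rho b^2}{1+\rho a^2}-1,\qquad u_1=1+2\rho b^2,$$

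$$\kappa(\rho)=\int_{u_0}^{u_1}\frac{du}{\sqrt{(u^2-1)(u^2-u_0^2)}}\ \Big/\int_{u_0}^{\infty}\frac{du}{\sqrt{(u^2-1)(u^2-u_0^2)}}\ \in(0,1).\tag{6}$$

**Theorem 2 (Fixed dimension).** *Assume (A-1)–(A-3), fix $n$, and let $N\to\infty$.*

*(i) If $a>0$ and $\pi_x$ is Gaussian, then with $\kappa=\kappa(\rho_n)$,*
$$\mathcal E_N(\pi_x)\asymp N^{-\kappa}(\log N)^{\kappa/2-3}.$$

*(ii) If $a>0$ and $\pi_x$ is sign-symmetric with bounded support, then*
$$\mathcal E_N(\pi_x)=\exp\Big(-\big(\log(1/\delta)+o(1)\big)\frac{\log N}{\log\log N}\Big).$$

*(iii) If $a=0$ and $\pi_x$ is Gaussian, then $\mathcal E_N(\pi_x)\asymp(\log N)^{-2}$.*

*Proof.* See Section 5.3.

The rate $1/N$ is therefore already lost for $n=1$. For bounded signals, as assumed in the sampling bounds of [1], symmetry rules out every polynomial rate. If singular values may vanish, a Gaussian signal requires $\exp(\Theta(\epsilon^{-1/2}))$ unpaired samples.

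## 4 Illustrative Examples

The following numbers are evaluations of the formulas above, not simulations. Take $[a,b]=[0.9,1.1]$, so that each singular value fluctuates by at most ten percent. Formula (6) gives:

| Signal-to-noise ratio $\rho_n$ of the weakest mode | $1$ | $10^{-2}$ | $10^{-4}$ |
|---|---|---|---|
| Unpaired exponent $\kappa$ | $0.76$ | $0.33$ | $0.20$ |

For a Gaussian blur with $\alpha=1$ we have $\gamma=3/2$. Theorem 1 then gives $N(10^{-r})=10^{(1+o(1))r^2/6}$, and its proof needs only $n_N\asymp(\log N)^{1/4}$ modes. These statements are asymptotic. In this example, the leading expression in (3) exceeds $1/N$ only when $N>10^6$.

## 5 Proofs

### 5.1 Proof of Proposition 1

(i) Take $\widehat L=\mathrm{diag}(\overline{x_iy_i}/\mathbb Ey_i^2)$. Its expected excess risk is $\sum_i\mathrm{Var}(x_iy_i)/(N\,\mathbb Ey_i^2)$. Now use $\mathbb Ex_i^2y_i^2\le s_i^{2\alpha}\,\mathbb Eg_i^4\,\mathbb Ey_i^2$ and $\mathbb Eg_i^4\le4^{4K}$.

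(ii) Lemma 1 remains valid with $w_i=s_i^{2\alpha}$, and we observe $|y_i|/s_i^{\alpha+1}=t_i|g_i|$. By Hölder's inequality, $\mathbb E|g_i|\ge(\mathbb Eg_i^4)^{-1/2}\ge4^{-2K}$. Hence $\hat\tau_i=\overline{t_i|g_i|}/\max(4^{-2K},\overline{|g_i|})$ satisfies

$$|\hat\tau_i-\tau_i|\le4^{2K}\Big(\big|\overline{t_i|g_i|}-\tau_i\mathbb E|g_i|\big|+\big|\overline{|g_i|}-\mathbb E|g_i|\big|\Big).$$

Each of the two deviations has $L^2$ norm at most $N^{-1/2}$.

(iii) Here $\tau_i=1$, so the covariances determine $L$. ∎

### 5.2 Proofs for Theorem 1

We need one lemma for the upper bound and three for the lower bounds. The required facts on $\Delta_k$ are in Lemma A.1.

**Lemma 2 (Error of the moment estimator).** *For every $k\ge0$,*

$$\mathbb E(\hat\tau_i^{(k)}-\tau_i)^2\le2\Delta_k^2+\frac{C^k(2k)!}N\ \mathbb E\big(1+\rho_i^{-1}+g_i^2\big)^{2k}.$$

*Proof.* We drop the index $i$. For fixed $u$ and $e\sim\mathcal N(0,1)$, the identity $\mathrm{He}_q(u+e)=\sum_l\binom qlu^{q-l}\mathrm{He}_l(e)$ gives

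$$\mathbb E\,\mathrm{He}_q(u+e)=u^q,\qquad\mathbb E\,\mathrm{He}_q(u+e)^2=\sum_l\binom ql^2l!\,u^{2(q-l)}\le q!\,(1+u^2)^q.$$

The $j$-th numerator $Z_j$ in (4) thus has mean $\mathbb Et^{2j}\,\mathbb Eg^{2j}$ and variance at most $N^{-1}(2j)!\,\mathbb E(\rho^{-1}+b^2g^2)^{2j}$. Since $\mathbb Eg^{2j}\ge1$,

$$\left|\frac{Z_j}{\max(1,\overline{g^{2j}})}-\mathbb Et^{2j}\right|\le|Z_j-\mathbb EZ_j|+b^{2j}\big|\overline{g^{2j}}-\mathbb Eg^{2j}\big|.$$

For $j\le k$, the squared $L^2$ norm of the right side is at most $4b^{4k}N^{-1}(2k)!\,\mathbb E(1+\rho^{-1}+g^2)^{2k}$. We conclude using $\sum_j|p_{k,j}|\le C^{k+1}$ and $|\mathbb Ep_k(t^2)-\tau|\le\Delta_k$. ∎

**Lemma 3 (Two admissible laws).** *There is $c_0=c_0(a,b)>0$ with the following property. If $\nu$ is a signed measure on $[a,b]$ with $\nu(1)=\nu(t^2)=0$ and $\|\nu\|\le c_0$, then $\nu=\pi^+-\pi^-$ for some $\pi^\pm\in\mathcal P$ with $\pi^\pm(\{b\})\ge c_0$.*

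*Proof.* Let $\pi^*$ be the element of $\mathcal P$ supported on $\{a,b\}$, and let $2c_0$ be the smaller of its two masses. The positive and negative parts $\nu_\pm$ have the same mass and the same integral of $t^2$. Let $\nu^\circ$ be the nonnegative measure on $\{a,b\}$ with that mass and that integral. Take $\pi^\pm=\pi^*-\nu^\circ+\nu_\pm$. ∎

Given $\pi^\pm\in\mathcal P$ and $J\subset\{1,\dots,n\}$, we define one operator law for each $\omega\in\{+,-\}^J$. The $t_i$ are independent, with $t_i\sim\pi^{\omega_i}$ for $i\in J$ and $t_i=1$ otherwise. Let $Q_\omega$ be the resulting law of $y$, and put

$$\Delta=|\pi^+(t)-\pi^-(t)|.$$

We say that $\omega,\omega'$ are *$i$-neighbors* if they differ only at $i$. The next lemma is Assouad's argument [15].

**Lemma 4 (Reduction to testing).** *If $\mathsf H^2(Q_\omega,Q_{\omega'})\le1/(4N)$ for all neighbors, then $\mathcal E_N(\pi_x)\ge\frac18\Delta^2\sum_{i\in J}w_i$.*

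*Proof.* The clean samples are independent of the measurements, and their law does not depend on $\omega$. For neighbors, the two laws of the training data are therefore at total variation distance at most $\sqrt{N\mathsf H^2}\le1/2$. Hence, for $i$-neighbors,

$$\mathbb E_\omega(\hat\tau_i-\tau_i)^2+\mathbb E_{\omega'}(\hat\tau_i-\tau_i)^2\ge\frac{\Delta^2}2\cdot\frac12.$$

Average over $\omega$ and apply (2). ∎

**Lemma 5 (Moment matching).** *Suppose that $\pi_x$ is sign-symmetric and that $\pi^+(t^{2j})=\pi^-(t^{2j})$ for $j\le k$. With $q=2k+2$, any $i$-neighbors satisfy*

$$\mathsf H^2(Q_\omega,Q_{\omega'})\le\frac{(5b^2\rho_i)^q\,\mathbb Eg_i^{2q}}{q!}.$$

*Proof.* We may write $g_j=\sigma_j|g_j|$, with uniform signs $\sigma_j$ that are independent of each other and of the magnitudes. Condition on all the $|g_j|$. The coordinates of $Y$ are then independent, and only the law of $Y_i$ differs between $\omega$ and $\omega'$.

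Put $r=\sqrt{\rho_i}|g_i|$ and $u=b^2r^2$. The two conditional densities $p^\pm$ of $Y_i$ satisfy

$$\frac{p^\pm(y)}{\phi_1(y)}=\int\cosh(rty)\,e^{-r^2t^2/2}\,\pi^\pm(dt)=\sum_{l\text{ even}}\frac{r^l\pi^\pm(t^l)}{l!}\mathrm{He}_l(y).$$

In particular $p^\pm\ge e^{-u/2}\phi_1$. By orthogonality,

$$\mathsf H^2(p^+,p^-)\le e^{u/2}\sum_{l\ge q}\frac{u^l}{l!}\le e^{3u/2}\,\frac{u^q}{q!}.$$

If $u\le q$, this is at most $(5u)^q/q!$. If $u>q$, the same bound holds because $(5u)^q/q!\ge2$. Averaging over the magnitudes and using the joint convexity of $\mathsf H^2$ proves the lemma. ∎

#### 5.2.1 Proof of Theorem 1

Let $D=\log(1/\delta)$ and $d'=d/(2\alpha+2)$. The sequence $\lambda_i$ is nondecreasing, and $\lambda_i\sim(2\alpha+2)\log(1/s_i)$. By (A-4), as $i\to\infty$,

$$\lambda_{i+1}\sim\lambda_i,\qquad\log i=(d'+o(1))\lambda_i,\qquad w_i=e^{-(\gamma+d'+o(1))\lambda_i}.\tag{7}$$

Fix $\gamma'\in(0,\gamma)$ and put $\eta=(\gamma-\gamma')/3$. For large $i$ we have $w_ie^{\gamma'\lambda_i}\le i^{-(d'+2\eta)/(d'+\eta)}$. Therefore

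$$\sum_{i\ge1}w_ie^{\gamma'\lambda_i}<\infty.\tag{8}$$

**Step 1: Bound the risk of the estimator.** Let $\Lambda'=\Lambda-\Lambda^{3/4}$. By (A-3) and Minkowski's inequality, the second term in Lemma 2 is at most

$$\exp\big(2k\lambda_i-\Lambda+Ck\log(k+1)\big).$$

For $k=k_i$ and $N$ large, this is at most $e^{-\Lambda^{3/4}/2}$, uniformly in $i$. For the first term, Lemma A.1 and (5) give

$$\Delta_{k_i}^2\lesssim e^{-2D\Lambda^{2/3}}+e^{-D\Lambda'/\lambda_i}\le e^{-2D\Lambda^{2/3}}+e^{\gamma'\lambda_i}\,e^{-2\sqrt{\gamma'D\Lambda'}},$$

where we used $\gamma'\lambda+D\Lambda'/\lambda\ge2\sqrt{\gamma'D\Lambda'}$.

Multiply by $w_i$ and sum. By (2) and (8), the expected excess risk is $O(e^{-2\sqrt{\gamma'D\Lambda'}})$, uniformly in $n$ and in the laws. The estimator does not depend on $\gamma'$, so letting $\gamma'\uparrow\gamma$ gives the upper bound in (3).

**Step 2: Prove the lower bound for linear reconstructions.** Let $\lambda_*=\sqrt{D\Lambda/\gamma}$, and let $i_N$ be the first index with $\lambda_i\ge\lambda_*$. Set

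$$J=\{i_N,\dots,2i_N\}\ \text{ if }d>0,\qquad J=\{i_N\}\ \text{ if }d=0,\qquad n_N=\max J.$$

By (7), $\log n_N=O(\sqrt\Lambda)$ and $\lambda_i\sim\lambda_*$ uniformly on $J$. Also, for large $N$,

$$\sum_{i\in J}w_i=e^{-(\gamma+o(1))\lambda_*},\qquad\rho_i\le2e^{-\lambda_*}\quad(i\in J).\tag{9}$$

Take $k=\lceil(\Lambda+\Lambda^{3/4})/(2\lambda_*)\rceil$, and apply Lemma 3 to $c_0\nu_k$, where $\nu_k$ comes from Lemma A.1. Since $q=2k+2=O(\sqrt\Lambda)$, Lemma 5 yields

$$\mathsf H^2(Q_\omega,Q_{\omega'})\le\big(10b^2(2q)^{2K}\big)^qe^{-q\lambda_*}\le e^{O(\sqrt\Lambda\log\Lambda)-\Lambda-\Lambda^{3/4}}=o(1/N).$$

Since $D\Lambda/\lambda_*=\gamma\lambda_*$, the separation is

$$\Delta^2=c_0^2\Delta_k^2=e^{-(2+o(1))Dk}=e^{-(\gamma+o(1))\lambda_*}.\tag{10}$$

Lemma 4, (9) and (10) give $\mathcal E_N(\pi_x)\ge e^{-(2\gamma+o(1))\lambda_*}$. This is (3).

**Step 3: Extend the bound to nonlinear reconstructions.** Keep the same operator laws, and let $\pi_x$ be Gaussian. The pairs $(g_i,Y_i)$ are then independent across $i$. The best linear predictor of $g_i$ is $l_iY_i$, with $l_i=\sqrt{\rho_i}\,\tau_i/(1+\rho_i)$. Put

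$$g_i^*=\mathbb E[g_i\mid Y_i],\qquad G_i=\mathbb E(g_i^*-l_iY_i)^2.$$

For $i\notin J$ the pair is jointly Gaussian, so $G_i=0$. Writing the coordinates of a reconstruction $f$ as $s_i^\alpha f_i(Y)$, we obtain

$$\begin{aligned}\mathcal R(f)-\mathcal R(L)&=\sum_is_i^{2\alpha}\big[\mathbb E(f_i-g_i^*)^2-G_i\big]\\&\ge\sum_{i\in J}s_i^{2\alpha}\Big[\tfrac12\mathbb E(f_i-l_iY_i)^2-2G_i\Big].\end{aligned}\tag{11}$$

We first bound $G_i$ for $i\in J$. Write $\rho=\rho_i$, $\pi=\pi^{\omega_i}$ and $v(t)=1+\rho t^2$. For large $N$ we have $v(t)\in[1,3/2]$. The density $p=\int\phi_{v(t)}\,\pi(dt)$ of $Y_i$ then satisfies

$$p(y)\ge c\,e^{-y^2/2},\qquad|\phi_{v(t)}(y)-p(y)|\le C\rho\,(1+y^2)e^{-y^2/3},\tag{12}$$

the second bound by the mean value theorem in $v$. Let $r(t)=\sqrt\rho\,t/v(t)\le b\sqrt\rho$. Bayes' formula gives

$$g_i^*-\pi(r)Y_i=\frac{Y_i}{p(Y_i)}\int r(t)\big(\phi_{v(t)}-p\big)(Y_i)\,\pi(dt).$$

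Since $l_iY_i$ is the orthogonal projection of $g_i^*$ onto the multiples of $Y_i$, (12) implies

$$G_i\le\mathbb E\big(g_i^*-\pi(r)Y_i\big)^2\le C\rho^3\int y^2(1+y^2)^2e^{-y^2/6}\,dy\le C\rho_i^3.$$

Now consider $i$-neighbors, with slopes $l_i^\pm$. Pointwise,

$$(f_i-l_i^+Y_i)^2+(f_i-l_i^-Y_i)^2\ge\tfrac12(l_i^+-l_i^-)^2Y_i^2\ge c\rho_i\Delta^2Y_i^2.$$

The training data, the test coordinate $Y_i$ and the remaining test coordinates are independent. The two training laws have a common part of mass at least $1/2$. Both densities of $Y_i$ are at least $ce^{-y^2/2}$, and the remaining coordinates have the same law. Hence the expectations of $(f_i-l_iY_i)^2$ under $\omega$ and $\omega'$ sum to at least $c\rho_i\Delta^2$.

Averaging (11) over $\omega$ gives

$$\mathcal E_N^{\rm nl}\ge\sum_{i\in J}s_i^{2\alpha}\rho_i\,(c\Delta^2-C\rho_i^2).$$

Because $\gamma<2$, (9) and (10) show that $\rho_i^2=o(\Delta^2)$ on $J$. Since $s_i^{2\alpha}\rho_i\ge w_i$, we recover the bound of Step 2. ∎

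### 5.3 Proofs for Theorem 2

Constants may now depend on $n$, on $\pi_x$ and on the $\rho_i$.

For Gaussian signals we first reduce the problem to an approximation problem in the unit disc. Fix a mode $i$, write $\rho=\rho_i$ and $t=t_i$, and set

$$z_1=\frac{\rho b^2}{1+\rho b^2},\qquad z=z_1\Big(1-\frac{t^2}{b^2}\Big),\qquad z_0=z_1\Big(1-\frac{a^2}{b^2}\Big).$$

Then $z$ ranges over $\mathcal I=[0,z_0]$, and

$$t=b\,h(z),\qquad h(z)=\sqrt{1-z/z_1}.$$

For a real power series $F=\sum_jF_jz^j$ and a signed measure $\nu$ on $\mathcal I$, define

$$\|F\|_{\mathcal H}^2=\sum_j(j+1)^{1/2}F_j^2,\qquad\|\nu\|_*^2=\sum_j(j+1)^{-1/2}\nu(z^j)^2.$$

Note that $|\nu(F)|\le\|F\|_{\mathcal H}\|\nu\|_*$ and $\|\nu\|_*\lesssim\|\nu\|$.

**Lemma 6 (Gaussian reduction).** *Let $\pi_x$ be Gaussian.*

*(a) For every $F$ with $\|F\|_{\mathcal H}<\infty$, some estimator satisfies*
$$\mathbb E(\hat\tau_i-\tau_i)^2\lesssim\sup_{\mathcal I}|F-h|^2+\|F\|_{\mathcal H}^2/N.$$

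*(b) For every nonzero $\nu$ with $\nu(1)=\nu(z)=0$,*
$$\mathcal E_N(\pi_x)\gtrsim\frac{\nu(h)^2}{\|\nu\|^2+N\|\nu\|_*^2}.$$

*Proof.* Given $z$, the variable $W=Y_i/\sqrt{1+\rho b^2}$ has density $\phi_{1-z}\le(1-z_0)^{-1/2}\phi_1$. The functions $P_j=(-1)^j\mathrm{He}_{2j}/\sqrt{(2j)!}$ form an orthonormal basis of the even part of $L^2(\phi_1)$. From $\mathbb E[e^{uW-u^2/2}\mid z]=e^{-zu^2/2}$ we get

$$\mathbb E[P_j(W)\mid z]=\sqrt{\chi_j}\,z^j,\qquad\chi_j=4^{-j}\binom{2j}j\asymp(j+1)^{-1/2}.$$

(a) The variable $\sum_jF_j\chi_j^{-1/2}P_j(W)$ has conditional mean $F(z)$ and second moment $O(\|F\|_{\mathcal H}^2)$. Take $b$ times its sample average.

(b) Multiply $\nu$ by $c(\|\nu\|^2+N\|\nu\|_*^2)^{-1/2}$, with $c$ small, and call the result $\nu'$. Since $z$ is affine in $t^2$, Lemma 3 applies to $\nu'$. Both resulting laws give mass at least $c_0$ to $z=0$, so both densities of $W$ are at least $c_0\phi_1$. By Parseval's identity,

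$$\mathsf H^2\le c_0^{-1}\sum_j\chi_j\,\nu'(z^j)^2\le\frac1{4N}.$$

The other coordinates are independent of $W$. Apply Lemma 4 with $J=\{i\}$. ∎

#### 5.3.1 Proof of Theorem 2(i)

Here $0<z_0<z_1<1$. Let $\Phi$ map $\mathbb D\setminus\mathcal I$ conformally onto an annulus $\{1<|w|<R\}$, with $\mathcal I$ corresponding to the inner circle and $\Phi>0$ on $(z_0,1)$. Put

$$\kappa=\frac{\log\Phi(z_1)}{\log R}\in(0,1).$$

Step 4 identifies this number with (6).

Let $k$ be the largest integer with $k^{1/2}R^{2k}\le N$. Let $B$, $m$ and $\xi_0<\dots<\xi_k$ be as in Lemma A.2. Then

$$k\asymp\log N,\qquad m^2\asymp R^{-2k}\asymp k^{1/2}/N.\tag{13}$$

**Step 1: Isolate the singularity.** Let $d\mu(\zeta)=\pi^{-1}\sqrt{\zeta/z_1-1}\,d\zeta$ on $[z_1,\infty)$. By the Beta integral, the $j$-th Taylor coefficient of $h$ is $-\int_{z_1}^\infty\zeta^{-j-1}d\mu$ for $j\ge1$. Write

$$h=h_1-h_0,\qquad h_0(z)=\int_{z_1}^1\frac{d\mu(\zeta)}{\zeta-z}.$$

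The coefficients of $h_1$ are $-\int_1^\infty\zeta^{-j-1}d\mu=O(1/j)$, so $\|h_1\|_{\mathcal H}<\infty$.

The map $\Phi$ extends conformally across the unit circle. The derivative of $\log\Phi$ on $[z_1,1]$ therefore lies between two positive constants. Since the density of $\mu$ vanishes like a square root at $z_1$, Lemma A.2 gives

$$S:=\int_{z_1}^1\frac{d\mu}B\asymp\frac1m\int_{z_1}^1\Phi^{-k}\,d\mu\asymp\frac{k^{-3/2}R^{-\kappa k}}m.$$

By (13), $S\to\infty$ and

$$(mS)^2\asymp N^{-\kappa}(\log N)^{\kappa/2-3}.\tag{14}$$

**Step 2: Construct the estimator.** Define

$$T_\zeta(z)=\frac{B(\zeta)-B(z)}{\zeta-z},\qquad F=h_1-\int_{z_1}^1\frac{T_\zeta}{B(\zeta)}\,d\mu(\zeta).$$

For $z\in\mathcal I$,

$$|F(z)-h(z)|=\left|B(z)\int_{z_1}^1\frac{d\mu(\zeta)}{B(\zeta)(\zeta-z)}\right|\le\frac{mS}{z_1-z_0}.$$

We next bound $\|F\|_{\mathcal H}$. A Blaschke product of degree $k$ with real coefficients satisfies $\sum_jB_j^2=1$ and $\sum_jjB_j^2=k$. By Cauchy–Schwarz, $\|B\|_{\mathcal H}\le(k+1)^{1/4}$.

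We have $T_\zeta=\sum_{r\ge0}\zeta^r\,\Sigma^{r+1}B$, where the backward shift $\Sigma$ is a contraction for $\|\cdot\|_{\mathcal H}$. Hence

$$\|T_\zeta\|_{\mathcal H}\le\frac{(k+1)^{1/4}}{1-\zeta}.$$

We use this for $\zeta\le z_2:=(1+z_1)/2$. That part of the integral has norm $O(k^{1/4}S)$.

For $\zeta>z_2$ a cruder bound suffices. The zeros of $B$ lie in $\mathcal I$, so Leibniz's rule gives $|B'|+|B''|\le Ck^2$ on the closed disc. Since $T_\zeta(z)=\int_0^1B'(\zeta+u(z-\zeta))\,du$,

$$\|T_\zeta\|_{\mathcal H}\lesssim\sup_{\mathbb D}|T_\zeta|+\sup_{\mathbb D}|T_\zeta'|\lesssim k^2.$$

This part has norm $O(k^2\Phi(z_2)^{-k}/m)=o(S)$.

Thus $\|F\|_{\mathcal H}\lesssim k^{1/4}S$. By (13) and Lemma 6(a), $\tau_i$ can be estimated with mean square error $O((mS)^2)$.

**Step 3: Construct the least favorable laws.** Let

$$\psi_\xi(z)=\frac{z-\xi}{1-\xi z},\qquad\widetilde B=\prod_{j=0}^k\psi_{\xi_j},$$

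and let $\nu^{(0)}$ have mass $1/\widetilde B'(\xi_j)$ at each $\xi_j$. This mass has sign $(-1)^{k-j}$, as does $B(\xi_j)$. For $G$ holomorphic near the closed disc, the residue theorem gives

$$\nu^{(0)}(G)=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{G(z)}{\widetilde B(z)}\,dz.$$

Taking $G=B$ yields $m\|\nu^{(0)}\|\le1$. Taking $G=z^j$, and using that $1/\widetilde B$ is the conjugate of $\widetilde B$ on the circle, yields $\nu^{(0)}(z^j)=\widetilde B_{j+1}$.

On $|z|=1/2$, every factor of $\widetilde B$ has modulus at most $\theta=(1+2z_0)/(2+z_0)<1$. Hence $|\widetilde B_j|\le2^j\theta^k$. The coefficients with $j\le ck$ are exponentially small in $k$, and the squares of all the coefficients sum to $1$. It follows that

$$\|\nu^{(0)}\|_*^2\lesssim k^{-1/2}.$$

Because $\xi_0=0$, the rational function $1/\widetilde B$ vanishes at infinity. Its partial fraction expansion is

$$\frac1{\widetilde B(\zeta)}=\int\frac{\nu^{(0)}(dz)}{\zeta-z}.$$

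Each interval $(\xi_{j-1},\xi_j)$ contains one zero of $B$, and $\psi_\xi(\zeta)$ decreases with $\xi$. Therefore $0<\widetilde B\le B$ on $[z_1,1]$, and

$$\nu^{(0)}(h_0)=\int_{z_1}^1\frac{d\mu}{\widetilde B}\ge S,\qquad|\nu^{(0)}(h_1)|\le\|h_1\|_{\mathcal H}\|\nu^{(0)}\|_*=O(1).$$

Finally, $\nu^{(0)}(1)$ and $\nu^{(0)}(z)$ are $O(\theta^k)$. Subtracting a signed measure of total mass $O(\theta^k)$ on $\{0,z_0\}$ produces $\nu$ with $\nu(1)=\nu(z)=0$ and

$$|\nu(h)|\gtrsim S,\qquad\|\nu\|\lesssim1/m,\qquad\|\nu\|_*^2\lesssim k^{-1/2}.$$

By (13) and Lemma 6(b), $\mathcal E_N(\pi_x)\gtrsim(mS)^2$.

**Step 4: Identify the exponent.** The function $\log|\Phi|/\log R$ is harmonic in $\mathbb D\setminus\mathcal I$. It equals $0$ on $\mathcal I$ and $1$ on the unit circle. The map $u=(1+z)/(1-z)$ sends the disc to the right half-plane, $\mathcal I$ to $[1,u_0]$, and $z_1$ to $u_1$.

The Schwarz–Christoffel integral

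$$\int_{u_0}^u\frac{dv}{\sqrt{(v^2-1)(v^2-u_0^2)}}$$

maps the first quadrant onto a rectangle. The two vertical sides are the images of $[1,u_0]$ and of the imaginary half-axis. Its real part, reflected across the real axis, is thus a multiple of our harmonic function. This proves $\kappa=\kappa(\rho)$.

In the variable $z/z_1$, the slit $[0,1-a^2/b^2]$ and the evaluation point $1$ do not depend on $\rho$. The radius $1+1/(\rho b^2)$ of the disc decreases with $\rho$. By the maximum principle, $\kappa(\rho)$ increases with $\rho$. The mode $i=n$ therefore dominates the finite sum (2), and (14) completes the proof. ∎

#### 5.3.2 Proof of Theorem 2(ii) and (iii)

(ii) Fix $\eta\in(0,1)$. For bounded $g$, Lemma 2 gives the error $C\delta^{2k}+C^k(2k)!/N$ in each mode. With $k=\lfloor(1-\eta)\Lambda/(2\log\Lambda)\rfloor$, the second term is $N^{-\eta+o(1)}$ and is negligible.

Conversely, take $J=\{n\}$ and $k=\lceil(1+\eta)\Lambda/(2\log\Lambda)\rceil$, and apply Lemma 3 to $c_0\nu_k$. Lemma 5 gives $\mathsf H^2\le C^q/q!=N^{-1-\eta+o(1)}$. Lemma 4 then gives $\mathcal E_N(\pi_x)\gtrsim k^{-3}\delta^{2k}$. Let $\eta\downarrow0$.

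(iii) Apply Lemma 6(a) to $F=p_k(t^2)/b$. This is a polynomial of degree at most $k$ in $z$, bounded by $2$ on $\mathcal I$, so $\|F\|_{\mathcal H}\le C^{k+1}$. For $k=\lfloor c\log N\rfloor$ with $c$ small, the error is $O((\log N)^{-2})$.

Conversely, the image $\nu$ of $\nu_k$ in the variable $z$ satisfies $\|\nu\|=1$, $\nu(h)=\Delta_k/b$ and $\|\nu\|_*^2\le\sum_{j>k}z_0^{2j}$. Apply Lemma 6(b) with $k=\lceil C\log N\rceil$ and $C$ large. ∎

## 6 Conclusions and Outlook

With paired data, the blind LMMSE is learned at the same rate as the non-blind one. Without pairs, the two problems separate. The missing quantities are the coefficients of variation of the singular values. For sign-symmetric signals they must be recovered from high-order statistics of weak modes, which makes the sample complexity of ill-posed problems quasi-polynomial.

The lower bounds are worst-case statements, and they indicate which additional structure can help. A known nonzero mean in mode $i$ gives direct access to $\tau_i$, through $\mathbb Ey_i=s_i\tau_i\,\mathbb Ex_i$. A parametric family of kernels ties the weak modes to the strong ones, and is not covered by our lower bounds. The rates for such families, and for operators whose singular vectors also fluctuate, remain open.

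## Appendix A. Useful Lemmas for Theorems 1 and 2

Both lemmas are classical in substance. We prove them in the form used above.

**Lemma A.1 (Polynomial approximation).** *If $a>0$, then $(k+1)^{-3/2}\delta^k\lesssim\Delta_k\lesssim\delta^k$. If $a=0$, then $\Delta_k\asymp1/(k+1)$. In both cases $\sum_j|p_{k,j}|\le C^{k+1}$, and there is a signed measure $\nu_k$ on $[a,b]$ with*

$$\|\nu_k\|=1,\qquad\nu_k(t^{2j})=0\quad(0\le j\le k),\qquad\nu_k(t)=\Delta_k.$$

*Proof.* The measure exists by the Hahn–Banach and Riesz theorems. A polynomial of degree $k$ bounded by $M$ on a fixed nondegenerate interval has Chebyshev coefficients at most $2M$. Its monomial coefficients therefore have absolute sum at most $MC^{k+1}$. This applies to $p_k$ with $M=2b$.

For $a=0$ we use Bernstein's theorem [16]: the best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $2k$ has error of exact order $1/k$. The best approximant is even.

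For $a>0$, substitute $t=\frac{a+b}2|1-\delta e^{\mathrm i\vartheta}|$ with $\vartheta\in[0,\pi]$. Polynomials of degree $k$ in $t^2$ become cosine polynomials of degree $k$. Write $\sqrt{1-u}=1-\sum_{j\ge1}r_ju^j$, where the $r_j\asymp j^{-3/2}$ are positive and decreasing. For $l\ge1$, the $l$-th Fourier coefficient of $|1-\delta e^{\mathrm i\vartheta}|$ is

$$-\delta^l\Big(r_l-\sum_{j\ge1}r_jr_{j+l}\delta^{2j}\Big).$$

Its modulus lies between $\sqrt{1-\delta^2}\,r_l\delta^l$ and $r_l\delta^l$. Truncating the Fourier series gives the upper bound. The coefficient with $l=k+1$ gives the lower bound. ∎

**Lemma A.2 (Chebyshev–Blaschke products).** *Let $\Phi$ and $R$ be as in Section 5.3.1. For every $k\ge1$ there are a Blaschke product $B$ of degree $k$ with real coefficients, a number $m\in(0,1)$ and points $0=\xi_0<\dots<\xi_k=z_0$ such that:*

*(a) $|B|\le m$ on $\mathcal I$, and $B(\xi_j)=(-1)^{k-j}m$;*

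*(b) $m\asymp R^{-k}$, and $B(\zeta)\asymp m\,\Phi(\zeta)^k$ for $\zeta\in(z_0,1)$.*

*Proof.* Choose $m$ so that $\mathbb D\setminus[-m,m]$ is conformally equivalent to $\{1<|w|<R^k\}$. Let $\Psi$ be the conformal map, normalized in the same way as $\Phi$. Both maps commute with conjugation. Set $B=\Psi^{-1}(\Phi^k)$.

At a point of $\mathcal I$, the two boundary values of $\Phi$ are conjugate points of the unit circle. The map $\Psi^{-1}$ takes the same value in $[-m,m]$ at conjugate points of that circle. Thus $B$ is continuous on $\mathbb D$, and it is holomorphic by Morera's theorem. It has modulus $1$ and winding number $k$ on the unit circle, so it is a Blaschke product of degree $k$.

Along the upper side of $\mathcal I$, from $z_0$ to $0$, the argument of $\Phi$ increases from $0$ to $\pi$. The points where it equals $(k-j)\pi/k$ give (a).

For (b), let $\Gamma(w)=w/m+\sqrt{w^2/m^2-1}$, with the branch for which $|\Gamma|>1$ off the slit. For $|w|\ge m$,

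$$|w|/m\le|\Gamma(w)|\le3|w|/m.$$

The quotient $\Gamma/\Psi$ has winding number zero, and it has modulus $1$ on the slit. Hence $\log|\Gamma/\Psi|\circ\Psi^{-1}$ has mean zero on every concentric circle of the annulus. In particular, $|\Gamma|=R^k$ at some point of the unit circle, so $1/m\le R^k\le3/m$.

It follows that $1/3\le|\Gamma/\Psi|\le3$ on the whole boundary, and hence inside by the maximum principle. Evaluating at $w=B(\zeta)\in(m,1)$ proves (b). ∎
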